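\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\begin{center}
{\large\bf SINE STATISTICS AT MOST ENERGIES FOR\\
DETERMINISTIC PLUS LOG-CONCAVE HAMILTONIANS\\
CLOSE TO A SMOOTH ENSEMBLE}\\[3mm]
{\sl Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Let $H=H_0+\varphi$ be a real symmetric or Hermitian $N\times N$ matrix, with $H_0$ deterministic and of bounded norm. I prove that its levels follow the sine process near most energies whenever the law of $\varphi$ is log-concave and macroscopically close to a smooth, uniformly log-concave ensemble. Close means that the normalized mean square distance is at most a certain negative power of $\log N$. No invariance or independence is assumed, and $\varphi$ need not have a density. In particular, the Gaussian and convex quartic ensembles remain universal at most energies after conditioning on any convex event of probability at least $\exp(-N^2/\log^C N)$, or on any $N^2/\log^C N$ homogeneous linear equations. The exponent 2 is optimal. Without convexity, an event of probability $e^{-CN\log N}$ can destroy universality.
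\end{abstract}

\section{Introduction}

The object of this paper is a Hamiltonian $H=H_0+\varphi$, with $H_0$ fixed and $\varphi$ random. It belongs to the space $\mathcal H$ of real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices of size $N$. Write
\[
\tr=N^{-1}\Tr,\qquad \langle X,Y\rangle=\tr XY,\qquad \|X\|_2^2=\tr X^*X,
\]
and let $\|X\|$ be the operator norm. Gradients and distances refer to $\langle\cdot,\cdot\rangle$. The eigenvalues are $\lambda_1\le\dots\le\lambda_N$, and the Green's function is
\begin{equation}
m(z)=\tr\frac1{H-z}.
\end{equation}

Br\'ezin, Hikami and Zee [1] proposed that the correlations between nearby levels depend neither on $H_0$ nor on the distribution of $\varphi$. They tested this on the smoothed two-point function, to first order in $g$, for
\begin{equation}\label{quartic}
P(\varphi)\propto\exp\big[-N\Tr(\tfrac12\varphi^2+g\varphi^4)\big].
\end{equation}
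The Gaussian case is exactly solvable [2,3]. Invariant non-Gaussian potentials were studied by Zinn-Justin [4], and Che and Landon [5] proved bulk universality for them under regularity assumptions on the two spectra.

Without invariance, universality is known for independent entries [6], for weakly correlated entries with non-degenerate covariance [7], and for weakly coupled matrix models [8]. Bourgade and Huang [9] showed that the microscopic equations of motion, or loop equations, determine the sine process; see also [10]. This has given universality for further structured models [11].

How much may one tamper with $P(\varphi)$ when no such structure is kept? For invariant ensembles, the large deviation principle of [12] shows that energy-averaged local statistics survive conditioning on any event of probability $e^{-o(N)}$. For arbitrary events one cannot go much further. I show that for convex events one can go almost to $e^{-N^2}$, the scale at which the density of states itself changes. The resulting ensembles may have hard walls and exactly frozen directions, and to my knowledge none of the earlier methods covers them.

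Fix $a>0$. Call a random matrix $\varphi_0$ \emph{smooth} if it is centred and has a density proportional to $e^{-N^2W_0}$, where $W_0\in C^2(\mathcal H)$ and
\begin{equation}\label{smooth}
a\le\nabla^2W_0\le a^{-1}.
\end{equation}
Put $A=H_0+\varphi_0$ and $\eta_N=(\log N)^{-C_0}$, with the unoptimized value $C_0=6000$. The smoothed density of states of $A$ is defined by
\begin{equation}
m_0(E)=\E\tr\frac1{A-E-i\eta_N},\qquad \rho_N(E)=\frac1\pi\Im m_0(E).
\end{equation}
A law is \emph{log-concave} if it has a log-concave density on some affine subspace. All the matrices and laws may depend arbitrarily on $N$.

\begin{theorem}
Let $\|H_0\|\le a^{-1}$, and let $\varphi$ have a log-concave law. Suppose that $\varphi$ can be coupled with a smooth $\varphi_0$ so that
\begin{equation}\label{close}
\E\tr(\varphi-\varphi_0)^2=O\big((\log N)^{-8C_0}\big).
\end{equation}
Then there are sets $\mathcal E_N\subset\mathbb R$ with $\int_{\mathcal E_N}\rho_N\to1$ that have the following property. For every sequence $E_N\in\mathcal E_N$, the rescaled eigenvalues $N\rho_N(E_N)(\lambda_i-E_N)$ of $H_0+\varphi$ converge in law to the $\mathrm{Sine}_\beta$ point process of unit intensity.
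\end{theorem}

\begin{corollary}
Let $\|H_0\|=O(1)$ and fix $g\ge0$. The same conclusion holds when $\varphi$ has the law \eqref{quartic} conditioned on either
\begin{itemize}
\item[(a)] a convex set of probability at least $\exp(-N^2/(\log N)^{8C_0})$, or
\item[(b)] a linear subspace of codimension at most $N^2/(\log N)^{8C_0}$.
\end{itemize}
The density $\rho_N$ does not depend on the constraint.
\end{corollary}

The proof goes from the smooth case to the general one. Sections 2 and 3 concern $A$ alone. Section 4 derives the equation of motion for $H$, and Section 5 takes its local limit. Two calculations are placed in the appendices.

The following picture motivates the argument. An equation of motion comes from shifting $H$ in the integral, and walls forbid most shifts. Log-concavity still gives an inequality for every shift that lands in a convex set $K$ carrying most of the probability. The shifts that probe individual levels commute with $H$ and oscillate rapidly along the spectrum. Seen macroscopically, such a shift only reshuffles eigenvectors of nearby energies, so it stays close to $K$ and can be projected back. A small added noise ensures that the projection hardly changes the Jacobian.

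\section{The smooth case: one-point Green's function}

Throughout, $N$ is large. The constants $c,C$ are independent of $N$ but may depend on all fixed data. Put $\ell=\log N$ and
\begin{equation}\label{param}
\theta=\ell^{-600},\quad L=\theta^{9/10},\quad t=\theta^{6/5},\quad
\delta=\theta^{5/4},\quad r=\theta^6,\quad \varepsilon=\theta^{40}.
\end{equation}
Thus $\eta_N=\theta^{10}$, $\delta/t=\theta^{1/20}=\ell^{-30}$ and $\E\|H-A\|_2^2\le C\varepsilon^2$. Negative powers of $N$ are negligible compared with all these numbers.

Let $e^{-N^2W}$ be the density of $A$. For a vector field $v$ on $\mathcal H$, put $\Div v=N^{-2}\operatorname{div}v$, and extend this complex-linearly. Integration by parts gives
\begin{equation}\label{ibp}
\E\Div v(A)=\E\langle\nabla W(A),v(A)\rangle .
\end{equation}
In particular $\E\|\nabla W(A)\|_2^2\le C$. In an eigenbasis of $H$, the derivative of $\psi(H)$ multiplies the $(i,j)$ entry by the divided difference $\psi[\lambda_i,\lambda_j]$. Hence
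\begin{equation}\label{divres}
\Div\frac1{H-z}=-\frac\beta2m(z)^2-\Big(1-\frac\beta2\Big)\frac{m'(z)}N .
\end{equation}

I use the standard consequences of \eqref{smooth}, for which see [13]: the Poincar\'e and Talagrand inequalities, and the bound $2e^{-aN^2x^2/2}$ on the probability that a 1-Lipschitz function deviates from its mean by $x$. By a net argument, $\|A\|$ has bounded moments, and there is a constant $R$ such that $\|A\|\le R-1$ with probability at least $1-e^{-cN}$.

Let $G$ denote an independent Gaussian matrix with density proportional to $e^{-N\Tr G^2/2}$. Running the stationary Langevin diffusion with drift $-\frac12\nabla W$ for a time $\sigma^2$ produces a copy $A'$ of $A$ with
\begin{equation}\label{langevin}
\E\|A+\sigma G-A'\|_2^2\le C\sigma^4 .
\end{equation}

In this section, in the next, and in Appendix A, the $\lambda_i$ and $m$ refer to $A$. Write $A=U\Lambda U^*$, where the columns $u_i$ of $U$ have uniformly random signs or phases. Define the mean forces
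\[
h_i=\E[u_i^*\nabla W(A)u_i\mid\Lambda].
\]

\begin{lemma}\label{L1}
One has $\E\sum_i|h_{i+1}-h_i|\le C$ and $\rho_N\le C$. With probability at least $1-e^{-cN}$ the following event $\Omega_0$ occurs: $\|A\|\le R-1$, and every interval of length $x\ge N^{-1/4}$ contains at most $CxN$ eigenvalues.
\end{lemma}

\begin{proof}
The eigenvalue density is proportional to $\prod_{i<j}(\lambda_j-\lambda_i)^\beta\,p(\lambda)$, where
\[
p(\lambda)=\int e^{-N^2W(U\Lambda U^*)}dU,\qquad \partial_i\log p=-Nh_i .
\]
The function $p(\lambda)e^{N|\lambda|^2/2a}$ is an average of log-convex functions, so it is log-convex. It is also symmetric. The partial derivatives of a symmetric convex function are ordered like its arguments, so
\begin{equation}\label{onesided}
(h_i-h_j)(\lambda_i-\lambda_j)\le a^{-1}(\lambda_i-\lambda_j)^2 .
\end{equation}
Integration by parts gives $N\E h_i=\beta\E\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. Hence $\E h_1\le0\le\E h_N$. The first claim follows from
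\[
\sum_i|h_{i+1}-h_i|\le2a^{-1}(\lambda_N-\lambda_1)+h_1-h_N .
\]

Let $\eta=\Im z\ge1/N$ and $f_i=(\lambda_i-z)^{-1}$. Apply \eqref{ibp} to the field $\overline{m(z)}(A-z)^{-1}$ and take imaginary parts:
\[
\frac\beta2\E|m|^2\Im m\le
\frac{\eta}{2N^2}\E\sum_{i,j}(h_i-h_j)(\lambda_i-\lambda_j)|f_if_j|^2
+C\,\E(1+|m|)\Im m .
\]
Since $(\lambda_i-\lambda_j)f_if_j=f_j-f_i$, inequality \eqref{onesided} bounds the first term on the right by $a^{-1}\E\Im m$. Therefore $\E|m|^2\Im m\le C\E\Im m$, and Jensen's inequality gives $\E\Im m\le C$.

Taking $\eta=\eta_N$ bounds $\rho_N$. For $\eta=N^{-1/4}$ the function $m(z)$ is $N^{1/2}$-Lipschitz in $A$. Concentration and a union bound over $\Re z$ then give the last claim.
\end{proof}

\section{The smooth case: convex observables}

The slowly varying part of a matrix $X$ along the spectrum of a matrix $B$ is measured by
\[
[X]_B=\sup\{|\tr\psi(B)X|:\ \|\psi\|_\infty\le1,\ \|\psi'\|_\infty\le1\}.
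\]
For $s>0$ let
\[
\mathcal X_s=\{\Theta\in\mathcal H:\ \|\Theta\|\le1,\ \ \|[\Lambda,\Theta]\|_2\le s,\ \ [\Theta]_\Lambda\le r\}.
\]
The next lemma says that shifts of size $t$ in these directions cost a convex function only $\delta\ll t$.

\begin{lemma}\label{L2}
Let $f\ge0$ be convex and 1-Lipschitz on $\mathcal H$. Let $\Theta_0\in\mathcal X_t$ be random and conditionally independent of $U$ given $\Lambda$. Then
\begin{equation}
\E\sup_{\Theta\in\mathcal X_r}f\big(U(\Lambda+t\Theta_0+t\Theta)U^*\big)^2
\le C\big(\E f(A)^2+\delta^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Divide the indices into consecutive blocks, with sizes between $\theta N$ and $2\theta N$. Call a block \emph{short} if its eigenvalues span a length at most $L$. Let $\Gamma$ be the product, over the short blocks, of the groups $SO(k)$ or $SU(k)$ acting in them. Let $\mathcal O$ be the convex hull of $\{O\Lambda O^*:O\in\Gamma\}$. Let $\bar\Lambda$ be the Haar average of $O\Lambda O^*$; it replaces the eigenvalues in each short block by their mean.

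Haar measure on $\Gamma$ satisfies a logarithmic Sobolev inequality with constant $C/(\theta N^2)$ for the metric $\|\cdot\|_2$; see [14]. This implies the corresponding concentration and Talagrand inequalities [13].

\emph{The eigenvectors are almost Haar distributed in the short blocks.} Let $\mathcal G$ be generated by $\Lambda$, $\Theta_0$ and the coset $U\Gamma$. Write $U=U_0O$, with $U_0$ measurable with respect to $\mathcal G$ and $O\in\Gamma$. Given $\mathcal G$, the density of $O$ is proportional to $e^{-N^2W(U_0O\Lambda O^*U_0^*)}$.

Apply Jensen's inequality to the normalizing constant, and then Taylor's formula at $A$. The mean relative entropy of $O$ with respect to Haar measure is then at most
\[
N^2\,\E\Big[\frac1N\sum_ih_i(\bar\lambda_i-\lambda_i)+C\|\Lambda-\bar\Lambda\|_2^2\Big]\le C\theta LN^2 .
\]
Indeed, $\bar\lambda_i-\lambda_i$ sums to zero in each block, so the first term is at most $2\theta L\sum|h_{i+1}-h_i|$. The second is at most $C\theta L(\lambda_N-\lambda_1)$. By Talagrand's inequality there is a matrix $\hat O$, Haar distributed given $\mathcal G$, such that
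\begin{equation}\label{haar}
\E\|O-\hat O\|_2^2\le CL .
\end{equation}

\emph{One point of the convex hull.} For $B\in\mathcal O$ put $f_B(O)=f(U_0OBO^*U_0^*)$. This function is $2L$-Lipschitz, because $\|B-\bar\Lambda\|\le L$ and $\bar\Lambda$ commutes with $\Gamma$. By convexity and invariance, its Haar mean is at most
\[
\mu=\E[f_\Lambda(\hat O)\mid\mathcal G].
\]
Since $f_\Lambda(O)=f(A)$, estimate \eqref{haar} gives $\E\mu^2\le C(\E f(A)^2+L^3)$.

\emph{All shifts at once.} Outside $\Omega_0$ the trivial bound $f(A)+2t$ suffices, so assume $\Omega_0$. Each $\Theta\in\mathcal X_r$ is within $\sqrt r$ of its restriction to the entries with $|\lambda_i-\lambda_j|\le\sqrt r$. There are at most $C\sqrt rN^2$ such entries. Hence $\mathcal X_r$ has a $C\sqrt r$-net of cardinality at most $\exp(C\theta^3N^2\log\theta^{-1})$.

By Appendix A, for each $\Theta$ in the net there is a $\mathcal G$-measurable $B\in\mathcal O$ within $C\delta$ of $\Lambda+t\Theta_0+t\Theta$. By concentration on $\Gamma$, the maximum of $f_B(\hat O)$ over these $B$ has conditional $L^2$ norm at most $\mu+CL\theta(\log\theta^{-1})^{1/2}$. Replacing $\hat O$ by $O$ costs $CL^{3/2}$ in $L^2$. All these errors are $O(\delta)$.
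\end{proof}

\section{Equation of motion for a log-concave distribution}

From now on, $\lambda_i$ and $m$ refer to $H$. Adding $N^{-10}G$ to $H$ preserves the hypotheses and does not affect the local limits. So I may assume that $H$ has density $e^{-N^2\Psi}$, with $\Psi$ smooth, convex, and of bounded Hessian. No bound uniform in $N$ is assumed.

Fix $\kappa>0$ and let $\mathcal E=\{E:|E|\le R,\ \rho_N(E)\ge\kappa\}$. For $E\in\mathcal E$ and non-real $w$, define
\[
S(w)=m(E+w/N)-\Re m_0(E),\qquad
\mathcal L_wS(w')=\partial_{w'}\frac{S(w)-S(w')}{w-w'} .
\]
Extend $\mathcal L_w$ to functions of the values of $S$ by the chain rule, using $\overline{S(w')}=S(\bar w')$.

\begin{lemma}\label{L3}
Fix non-real points $w=w_1,\dots,w_p$, and a smooth compactly supported function $\Phi$ of $S(w_1),\dots,S(w_p)$. Put
\begin{equation}\label{loop}
\Delta(E)=\E\Big[\Big(S(w)^2+\frac{2-\beta}\beta S'(w)+\pi^2\rho_N(E)^2\Big)\Phi+\frac2\beta\mathcal L_w\Phi\Big].
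\end{equation}
Then $\int_{\mathcal E}|\Delta(E)|\,dE\to0$.
\end{lemma}

The random variable in \eqref{loop} is bounded, since a bound on $\Im S(w)$ controls the derivatives of $S$. The proof has five steps.

\subsection*{The inequality}

Let
\[
K=\{X\in\mathcal H:\Psi(X)\le\E\Psi(H)+\varepsilon\}.
\]
This set is closed and convex, and it contains $\E H$. For any smooth Lipschitz map $y:\mathcal H\to K$, integration by parts and convexity give
\begin{equation}\label{ineq}
\E\Div\big(y(H)-H\big)=\E\langle\nabla\Psi(H),y-H\rangle\le\E[\Psi(y)-\Psi(H)]\le\varepsilon .
\end{equation}
This is an infinitesimal relative of the entropy inequality of Cover and Zhang [15].

For a log-concave density $e^{-V}$ on $\mathbb R^n$, the variance of $V$ is at most $n$ [16]. Thus $\mathbb P(H\notin K)\le(N\varepsilon)^{-2}$. By Borell's lemma, $\|H-\E H\|_2$ has bounded fourth moment. Hence $\E\dist(A,K)^2\le C\varepsilon^2$, and \eqref{langevin} yields
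\begin{equation}\label{AK}
\E\dist(A+\sigma G,K)^2\le C\delta^2\qquad(0\le\sigma\le2\sqrt\delta).
\end{equation}

\subsection*{The shift}

Put $M(z)=\tr|H-z|^{-1}$. Let $\omega$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. With $z=E+w/N$ and $z'=E+i\eta_N$, define
\begin{gather}
g_E(x)=\frac1{x-z}-\frac1{x-z'}-\frac{m(z)-m_0}{\Im m_0}\,\Im\frac1{x-z'},\\
F=\Re\int_{\mathcal E}c(E)\,\omega\big(M(E+i/N)/\ell^2\big)\,\Phi\,g_E(H)\,dE .
\end{gather}
Here $c(E)$ is the deterministic phase for which $c\Delta=-|\Delta|$.

The integrand is a combination of the resolvents at $z$, $z'$ and $\bar z'$. Each coefficient $\gamma$ is a symmetric function of the eigenvalues, and
\begin{equation}\label{coef}
|\gamma|\le C,\qquad |\partial_j\gamma|\le\frac{C}{N|\lambda_j-E-i/N|^2},\qquad
\gamma=0\ \text{ if }M(E+i/N)\ge2\ell^2 .
\end{equation}

Compute $\E\Div F$ using \eqref{divres}. Differentiating $\Phi$ along $(H-z)^{-1}$ contributes $-\mathcal L_w\Phi$. The following errors are negligible.
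\begin{itemize}
\item Differentiating the coefficients along the resolvents at $z',\bar z'$ contributes $O(\ell^2/N\eta_N)$. Also $m'(z')/N=O(1/N\eta_N^2)$.
\item Differentiating $\omega$, and afterwards replacing it by 1, costs $CM(E+i/N)/\ell^2$. The integral of this over $E$ is $O(1/\ell)$.
\item Replacing $m(z')$ by $m_0$ costs $O(\varepsilon/\eta_N^3)$ in mean.
\end{itemize}
The quadratic terms combine into
\[
m(z)^2-m_0^2-2(m(z)-m_0)\Re m_0=S(w)^2+\pi^2\rho_N^2 .
\]
Therefore
\begin{equation}\label{divF}
\E\Div F=\frac\beta2\int_{\mathcal E}|\Delta(E)|\,dE+o(1).
\end{equation}

The matrix $F$ commutes with $H$. On the support of $\Phi$,
\[
|\tr g_E(H)|\le C|m(z')-m_0|,\qquad |x-E|\,|g_E(x)|\le\frac{C\eta_N}{|x-z'|}.
\]
Writing $\psi(x)=\psi(E)+O(|x-E|)$ in the definition of $[F]_H$ gives
\begin{equation}\label{Fbounds}
\|F\|\le C\ell,\qquad [F]_H\le C\eta_N\ell+C\sup_{|E|\le R}|m(z')-m_0| .
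\end{equation}

\subsection*{The noise}

Let $\alpha=(\eta,E)$ range over $\eta=2^k/N\le t$ with $k\ge0$, and $E\in\eta\mathbb Z\cap[-R,R]$. Fix a smooth function $b$ with values in $[0,1]$, equal to 1 on $[-2,2]$ and supported in $[-3,3]$. Put
\[
z_\alpha=E+i\eta,\qquad b_\alpha(x)=b\Big(\frac{x-E}\eta\Big),\qquad \chi_\alpha=(1+M(z_\alpha))^{-4}.
\]
With independent copies $G_\alpha$ of $G$, define
\begin{equation}
Y=\sum_\alpha Y_\alpha,\qquad Y_\alpha=\eta^{-1/2}\chi_\alpha\,b_\alpha(H)G_\alpha b_\alpha(H).
\end{equation}
Since $Y$ is linear in the $G_\alpha$, one has $\E\Div Y=0$.

Let $e$ range over the standard basis of $\mathcal H$ attached to the eigenvectors of $H$, normalized by $\Tr e^2=1$. It has one element for each pair $(i,i)$ and $\beta$ elements for each pair $i<j$. Given $H$, the coordinates of $Y$ in this basis are independent centred Gaussians of variance $v_e/N$, where
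\begin{equation}\label{ve}
v_e=\sum_\alpha\eta^{-1}\chi_\alpha^2\,b_\alpha(\lambda_i)^2b_\alpha(\lambda_j)^2\le CN .
\end{equation}

The rank of $b_\alpha(H)$ is at most $CN\eta M(z_\alpha)$. The standard norm bound for Gaussian matrices therefore gives $\max_\alpha\|Y_\alpha\|\le C\ell^{1/2}$, both with probability at least $1-N^{-1}$ and in every fixed $L^p$. There are $O(\ell)$ scales, and at each scale the supports have bounded overlap. Also $\|[H,Y_\alpha]\|\le6\eta\|Y_\alpha\|$. Finally, summation by parts and Doob's inequality for the diagonal entries give $\E[Y]_H^2\le C/N$.

Split $Y=Y^-+Y^+$ according to whether $\eta\le r$ or $\eta>r$. The same arguments apply to each part. With probability at least $1-CN^{-1/2}$,
\begin{equation}\label{Ybounds}
\begin{gathered}
\|Y^\pm\|\le C\ell^{3/2},\qquad [Y^\pm]_H\le N^{-1/4},\\
\|[H,Y^-]\|\le C\ell^{1/2}r,\qquad \|[H,Y^+]\|\le C\ell^{1/2}t .
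\end{gathered}
\end{equation}

\subsection*{The shifted matrix stays near $K$}

Put $X=\ell^{-2}(F+Y)$. I claim that
\begin{equation}\label{near}
\E\dist(H+tX+\sigma G,K)^2\le C\delta^2\qquad(0\le\sigma\le2\sqrt\delta).
\end{equation}
Let $f(B)=(\E_G\dist(B+\sigma G,K)^2)^{1/2}$. This function is convex and 1-Lipschitz, and $\E f(A)^2\le C\delta^2$ by \eqref{AK}.

Let $Y^+(A)$ be defined like $Y^+$, with $A$ in place of $H$. Put $\Theta_0=\ell^{-2}U^*Y^+(A)U$ if this matrix lies in $\mathcal X_t$, and $\Theta_0=0$ otherwise. It is a function of $\Lambda$ and the matrices $U^*G_\alpha U$, so it is conditionally independent of $U$ given $\Lambda$.

Outside an event of probability $C\theta^2$, all of the following hold:
\begin{itemize}
\item the bounds \eqref{Ybounds}, for both $H$ and $A$;
\item $\max_\alpha\|G_\alpha\|\le C$ and $\|H-A\|_2\le\theta^{39}$;
\item the supremum in \eqref{Fbounds} is at most $\theta^{15}$.
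\end{itemize}
Then $\Theta=\ell^{-2}U^*(F+Y^-)U$ belongs to $\mathcal X_r$, and the first alternative in the definition of $\Theta_0$ holds. Moreover,
\[
\|Y^+-Y^+(A)\|_2\le Cr^{-4}\|H-A\|_2\le C\theta^{15}.
\]
So $H+tX$ is within $\delta$ of $U(\Lambda+t\Theta_0+t\Theta)U^*$, and Lemma \ref{L2} applies.

On the exceptional event use $f(H+tX)\le f(A)+\|H-A\|_2+t\|X\|_2$, together with $\E\|X\|_2^4\le C$. This proves \eqref{near}.

\subsection*{Projecting back}

Let $\zeta=\nabla\frac12\dist(\cdot,K)^2$. Then $B-\zeta(B)$ is the point of $K$ nearest to $B$, and $\|\zeta(B)\|_2=\dist(B,K)$. The derivative of $\zeta$ is symmetric and lies between 0 and 1.

I treat $\zeta$ as smooth. To justify this, convolve $\frac12\dist^2$ with a smooth even kernel of radius $N^{-10}$. This preserves convexity, the derivative bounds and the relation $B-\zeta(B)\in K$. It changes the other estimates negligibly.

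Put
\[
\sigma=\sqrt\delta,\qquad B=H+tX+\sigma G,\qquad J=D\zeta(B),\qquad q_e=\Tr(e\,Je)\in[0,1].
\]
The numbers $q_e$ can be estimated by Gaussian integration by parts, as is done for the degrees of freedom of a convex projection in statistics [17]. Integration by parts in $Y$ gives
\[
t\ell^{-2}N^{-2}\,\E\sum_ev_eq_e=\E\langle\zeta(B),Y\rangle\le C\delta\ell^{3/2}.
\]
Integration by parts in $G$, the convexity of $\dist^2$, and \eqref{near} with $2\sigma$ give
\[
\sigma^2N^{-2}\,\E\sum_eq_e=\E\langle\zeta(B),\sigma G\rangle\le\tfrac12\E\dist(B+\sigma G,K)^2\le C\delta^2 .
\]
Together these show that
\begin{equation}\label{qsmall}
N^{-2}\,\E\sum_e(v_e+t^{-1})q_e\le C\ell^{-26}.
\end{equation}

Now apply \eqref{ineq} to $y=B-\zeta(B)$ with the Gaussian matrices fixed, and then average over them. Writing $\Tr_{\mathcal H}$ for the trace of an operator on $\mathcal H$, one obtains
\[
\E\Div F\le\frac{\ell^2}t\Big(\varepsilon+N^{-2}\E\sum_eq_e\Big)+N^{-2}\,\E\Tr_{\mathcal H}\big(J\,D(F+Y)\big).
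\]
The first term tends to zero by \eqref{qsmall}. Appendix B deduces from \eqref{qsmall} that the second is $O(\ell^{-2})$. In view of \eqref{divF}, Lemma \ref{L3} is proved. \qed

\section{Local correlations with non-zero $H_0$ and $\varphi$ log-concave}

The limit will be identified by the following result of Bourgade and Huang [9, Theorem 1.5], in the form given in [10, Corollary 2.8].

\begin{quote}
Let
\[
s(w)=c_1+c_2w+\int\Big(\frac1{x-w}-\frac x{1+x^2}\Big)\mu(dx)
\]
be random, with $c_1\in\mathbb R$, $c_2\ge0$, and $\mu$ a locally finite integer-valued measure that integrates $(1+x^2)^{-1}$. Suppose that $s(w)$ has finite moments of all orders for every non-real $w$. Suppose also that
\[
\E\Big[\Big(s(w)^2+\frac{2-\beta}\beta s'(w)+1\Big)\Phi+\frac2\beta\mathcal L_w\Phi\Big]=0
\]
for all non-real $w,w_1,\dots,w_p$, all $p\ge0$, and $\Phi=\prod_ks(w_k)$. Then $\mu$ is the $\mathrm{Sine}_\beta$ process of intensity $1/\pi$.
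\end{quote}

\begin{proof}[Proof of the Theorem]
Fix a metric for convergence in law of point processes. Let $\mathcal B_N$ be the set of $E\in\mathcal E$ at which the rescaled spectrum is at distance more than $\kappa$ from $\mathrm{Sine}_\beta$. Recall that $\rho_N\le C$, and note that $\int_{\mathbb R\setminus\mathcal E}\rho_N\le2R\kappa+o(1)$. So it suffices to show, for each fixed $\kappa$, that the Lebesgue measure of $\mathcal B_N$ tends to zero. One may then let $\kappa$ decrease slowly.

Suppose that this measure stays bounded below along a subsequence. Kolmogorov's weak-type inequality for Stieltjes transforms, applied to $m$ and $m_0$, gives
\[
\int_{\mathcal E}\E|S(i)|^{1/2}dE\le C .
\]
By this bound and Lemma \ref{L3}, one can choose $E_N\in\mathcal B_N$ such that $S(i)$ is tight and $\Delta(E_N)\to0$ for a countable dense family of data $(\Phi,w_1,\dots,w_p)$.

Along a further subsequence, $\rho_N(E_N)\to\rho\ge\kappa$, and $S$ converges in law, locally uniformly, to a Nevanlinna function. I again call the limit $S$. The measures $\sum_i\delta_{N(\lambda_i-E_N)}$ converge with it, vaguely, to its representing measure, which is therefore integer-valued. In the limit, the expectation \eqref{loop} vanishes for all smooth compactly supported $\Phi$.

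It remains to remove the restriction on the support, by a moment recursion of the kind used in [18]. Write $S=S(w)$. The quantities $S'$, $\mathcal L_wS$ and $\mathcal L_w\bar S$ are all $O(|S|)$. Take $\Phi=\bar S^2|S|^{2k}\omega^{k+2}$, with $\omega=\omega(|S|/T)$. Then
\[
\E|S|^{2k+4}\omega^{k+2}\le C\,\E\big[|S|^{2k+3}\omega^{k+2}+|S|^{2k+2}\omega^{k+1}\big].
\]
H\"older's inequality bounds the left side uniformly in $T$. Thus all moments are finite, and the equation extends to polynomial $\Phi$.

The function $s(w)=S(w/\pi\rho)/\pi\rho$ now satisfies the hypotheses quoted above. So the rescaled spectrum at $E_N$ converges to $\mathrm{Sine}_\beta$. This contradicts $E_N\in\mathcal B_N$.
\end{proof}

\begin{proof}[Proof of the Corollary]
Let $V(x)=x^2/2+gx^4$. The conditioned laws are log-concave, so only \eqref{close} needs checking.

Consider any centred law $e^{-N^2W_0}$ on a linear subspace, with $\nabla^2W_0\ge1$. By concentration and a net argument, it gives probability at least $1/2$ to $\{\|\varphi\|\le R_0\}$, for an absolute constant $R_0$.

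Let $V_0\le V$ agree with $V$ on $[-R_0,R_0]$ and satisfy $V_0''=\min(V'',V''(R_0))$. Then $W_0=\tr V_0$ defines a smooth $\varphi_0$. By the preceding remark, the law with potential $V$ has density at most 2 relative to the law with potential $V_0$, on $\mathcal H$ or on any linear subspace.

In case (a), the relative entropy of $\varphi$ with respect to $\varphi_0$ is therefore at most $\log2+N^2\varepsilon^2$. Talagrand's inequality gives \eqref{close}.

In case (b), let $\xi$ be the component of $\varphi_0$ orthogonal to the subspace. The Poincar\'e inequality gives $\E\|\xi\|_2^2\le\varepsilon^2$. Given $\xi$, the other component has a uniformly convex potential whose gradient is $C$-Lipschitz in $\xi$. Driving two Langevin diffusions by the same noise couples this conditional law to the one at $\xi=0$, at mean square distance at most $C\|\xi\|_2^2$. Passing from $V_0$ to $V$ on the subspace costs a further $O(N^{-2})$, again by Talagrand's inequality.
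\end{proof}

\section{Discussion}

For $\beta=2$, the limiting process has connected pair correlation $-\sin^2(\pi x)/(\pi x)^2$. Averaging the numerator gives the double pole found in [1]. So the local law behind that pole persists, at most energies, under almost $N^2$ arbitrary linear constraints on $\varphi$. The following remarks describe the limits of the result. In the first two, $H_0=0$ and $g=0$.

(1) \emph{The thresholds are optimal up to powers of $\log N$.} Force $\varphi$ to be block diagonal, with blocks of sizes about $\kappa N$ and $(1-\kappa)N$, where $\kappa>0$ is small and fixed. This takes at most $2\kappa N^2$ equations and changes $\varphi$ by at most $2\kappa$ in mean square. Inside the smaller semicircle, the local limit is a superposition of two independent sine processes, which has no level repulsion. The same limit arises from the convex event that all entries outside the blocks are at most $N^{-3}$ in modulus. That event has probability at least $e^{-CN^2\log N}$.

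(2) \emph{Convexity is essential.} The density of the ordered Gaussian eigenvalues is log-concave. Contract the event $\{\|\varphi\|\le R\}$ by the factor $N^{-3}$ towards the mode of this density. The result is an event of probability at least $N^{-3N}/2$, on which every eigenvalue is within $CN^{-3}$ of a deterministic position.

(3) \emph{Exceptional energies cannot be avoided.} If $H_0$ is diagonal, setting the first row of $\varphi$ to zero pins a level at $(H_0)_{11}$. Many levels can be pinned in this way, even at the same energy. Note also that the theorem asserts convergence in law, not convergence of the correlation functions at finite $N$.

(4) \emph{What remains open.} The theorem does not cover spectral edges, or non-convex potentials. It also does not cover every isotropic log-concave ensemble. For example, the uniform measure on a cube in arbitrary position in $\mathcal H$ does not satisfy \eqref{close}. I do not know whether the power of $\log N$ in \eqref{close} can be replaced by $o(1)$.

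\appendix
\section{Distance to the convex hull of an orbit}

Assume $\Omega_0$, and let $\Theta$ be the sum of two elements of $\mathcal X_t$. The claim used in Lemma \ref{L2} is
\begin{equation}\label{hull}
\dist(\Lambda+t\Theta,\mathcal O)\le Ct\theta^{1/20}=C\delta .
\end{equation}

First delete the entries of $\Theta$ that join different blocks. Put $s=t\theta^{-1/20}$. The entries with $|\lambda_i-\lambda_j|>s$ have total $\|\cdot\|_2$ norm at most $2t/s$. The others lie in at most $CsN/\theta$ rows, so their norm is at most $C(s/\theta)^{1/2}$. Next delete the blocks that are not short. They occupy at most $C\theta N/L$ rows. All these changes are $O(\theta^{1/20})$.

It remains to treat one short block, of size $k$. Restrict $\Lambda$ and $\Theta$ to it, and let $x_1\le\dots\le x_k$ be the eigenvalues of $\Lambda+t\Theta$. Then $|x_i-\lambda_i|\le2t$. I first show that, for every real $x_0$,
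\begin{equation}\label{plus}
|\Tr(\Lambda+t\Theta-x_0)_+-\Tr(\Lambda-x_0)_+|\le Ct^2N\log t^{-1}.
\end{equation}
Replace $(x-x_0)_+$ by a smooth convex function $\psi$ that agrees with it for $|x-x_0|\ge t$ and has $\psi''\le C/t$. On $\Omega_0$ this costs $Ct^2N$. Now expand $\Tr\psi(\Lambda+\tau\Theta)$ for $0\le\tau\le t$.

The first derivative at $\tau=0$ is the sum of $\psi'(\lambda_i)\Theta_{ii}$ over the block. Smoothing the indicator of the block on the scale $t$ changes this sum by at most $CtN$. The smoothed sum is at most $CNr/t\le CtN$, by the bound on $[\Theta]_\Lambda$ for the original matrix.

The second derivative is $\sum_{i,j}\psi'[y_i,y_j]\,|\Theta_{ij}|^2$, computed in an eigenbasis of $\Lambda+\tau\Theta$ with eigenvalues $y_i$. Since $\psi'[y_i,y_j]\le C/(|y_i-x_0|+t)$ and $\|\Theta\|\le2$, it is at most $CN\log t^{-1}$. This proves \eqref{plus}.

The sum of the $j$ largest eigenvalues of a matrix $B$ equals $\min_{x_0}[jx_0+\Tr(B-x_0)_+]$. Hence every tail sum of the sequence $x_i-\lambda_i$ is at most $C\nu tk$ in absolute value, where $\nu=(t/\theta)\log t^{-1}$.

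By duality and the rearrangement inequality, the root mean square distance from $x$ to the convex hull of the permutations of $\lambda$ is at most
\[
\sup\Big\{\frac1k\sum_i\xi_i(x_i-\lambda_i):\ \xi\text{ nondecreasing},\ \frac1k\sum_i\xi_i^2\le1\Big\}.
\]
Truncating $\xi$ at $\pm T$ costs at most $2t/T$. Summation by parts bounds the truncated sum by $CT\nu t$. With $T=\nu^{-1/2}$, the distance is at most $Ct\nu^{1/2}\le Ct\theta^{1/20}$.

Finally, keep the eigenvectors of $\Lambda+t\Theta$ in each short block, and replace $x$ by the nearest point of this convex hull. The resulting matrix lies in $\mathcal O$, which proves \eqref{hull}.

\section{The Jacobian correction}

This appendix deduces from \eqref{qsmall} that
\begin{equation}\label{jac}
N^{-2}\,\E\big|\Tr_{\mathcal H}\big(J\,D(F+Y)\big)\big|\le C\ell^{-2}.
\end{equation}
Here $|\cdot|_{\rm HS}$ is the unnormalized Hilbert--Schmidt norm, and gradients refer to it. Since $0\le J\le1$, one has $|Je|_{\rm HS}\le q_e^{1/2}$. For a given $z$, write $d_i=|\lambda_i-z|$ and
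\[
Q(z)=\frac1{N^2}\sum_e\frac{q_e}{d_id_j}\le CM(z)^2 ,
\]
where $(i,j)$ is the pair of indices of $e$.

\emph{A bound on $Q$.} Fix $\alpha=(\eta,E)$ and $e$. Take $z=z_\alpha$ and $d=\max(d_i,d_j)$. Suppose that $2d\le t$. Choose $\alpha'=(\eta',E')$ with $d\le\eta'<2d$ and $|E-E'|\le\eta'$. Then $b_{\alpha'}(\lambda_i)=b_{\alpha'}(\lambda_j)=1$ and $M(z_{\alpha'})\le3M(z_\alpha)$. By \eqref{ve}, it follows that $\chi_\alpha^2/d\le Cv_e$. So in all cases
\[
\chi_\alpha^2/d\le C(v_e+t^{-1}).
\]
For every real $x$ one has $\sum_\alpha\eta/|x-z_\alpha|\le C\ell^2$. Hence \eqref{qsmall} gives
\begin{equation}\label{Qsmall}
\E\sum_\alpha\eta\,\chi_\alpha^2\,Q(z_\alpha)\le C\ell^{-24}.
\end{equation}

\emph{The field $F$.} Evaluate $d_i$, $M$ and $Q$ at $E+i/N$. The eigenvalues of each of the three resolvents in $F$ are $O(1/d_i)$. Derivatives that fall on a resolvent therefore contribute at most $CQ$ to $N^{-2}|\Tr_{\mathcal H}(J\,DF)|$, per unit of $E$.

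A derivative that falls on a coefficient $\gamma$ gives an operator of rank one. Use \eqref{coef} and $\sum_jd_j^{-2}\le N^2M$. Its contribution is at most
\[
\frac C{N^2}\Big(\sum_id_i^{-2}\Big)^{1/2}\sum_j\frac{q_{jj}^{1/2}}{Nd_j^2}\le CMQ^{1/2}.
\]
Both contributions vanish unless $M\le2\ell^2$. Compare $E$ with a neighbouring grid point at the scale $1/N$. The total is then at most
\[
C\ell^{10}\,\E\sum_{\alpha:\ \eta=1/N}\eta\,\chi_\alpha Q(z_\alpha)^{1/2}\le C\ell^{-2},
\]
by the Cauchy--Schwarz inequality and \eqref{Qsmall}.

\emph{The field $Y$.} Fix $\alpha$, and evaluate $d_i$, $M$ and $Q$ at $z_\alpha$. For derivatives that fall on $b_\alpha(H)$, use
\[
|b_\alpha[\lambda_i,\lambda_j]|\le\frac{C\eta}{d_id_j},\qquad
\E\big[\,|eG_\alpha b_\alpha(H)|_{\rm HS}^2\mid H\big]\le C\eta M .
\]
The derivative that falls on $\chi_\alpha$ gives an operator of rank one, and
\[
|\nabla\chi_\alpha|_{\rm HS}\le C\chi_\alpha\big(M/N\eta^3\big)^{1/2}.
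\]
In that term, expand $b_\alpha(H)G_\alpha b_\alpha(H)$ in the basis $e$ and let $J$ act on each $e$. The coordinates have conditional variance at most $1/N$, and they vanish unless $d_i,d_j\le4\eta$.

Since $N\eta\ge1$, both kinds of terms are covered by the bound
\[
|\Tr_{\mathcal H}(J\,DY_\alpha)|\le C\eta\chi_\alpha M^{1/2}\sum_e\frac{\xi_e\,q_e^{1/2}}{d_id_j},
\]
with random variables $\xi_e\ge0$ satisfying $\E[\xi_e^2\mid H]\le1$.

Let $\bar Q=\E[Q\mid H]$, so that $\bar Q\le CM^2$. By the Cauchy--Schwarz inequality and $\chi_\alpha^{1/2}M^2\le1$,
\[
N^{-2}\,\E\big[\,|\Tr_{\mathcal H}(J\,DY_\alpha)|\mid H\big]
\le C\eta\chi_\alpha M^{3/2}\bar Q^{1/2}\le C\eta\,(\chi_\alpha^2\bar Q)^{1/4}.
\]
Since $\sum_\alpha\eta\le C\ell$, H\"older's inequality and \eqref{Qsmall} bound the expected sum over $\alpha$ by $C\ell^{3/4-6}$. This completes the proof of \eqref{jac}.

\section*{References}

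\begin{description}
\item[1)] E. Br\'ezin, S. Hikami and A. Zee, Universal correlations for deterministic plus random Hamiltonians, Phys. Rev. {\bf E51} (1995) 5442.
\item[2)] L. A. Pastur, Theor. Math. Phys. {\bf 10} (1972) 67.
\item[3)] E. Br\'ezin and S. Hikami, Nucl. Phys. {\bf B479} (1996) 697; K. Johansson, Comm. Math. Phys. {\bf 215} (2001) 683.
\item[4)] P. Zinn-Justin, Comm. Math. Phys. {\bf 194} (1998) 631; and arXiv:math-ph/9810010.
\item[5)] Z. Che and B. Landon, Local spectral statistics of the addition of random matrices, arXiv:1701.00513.
\item[6)] L. Erd\H os and H.-T. Yau, A dynamical approach to random matrix theory (AMS, 2017), and references therein.
\item[7)] L. Erd\H os, T. Kr\"uger and D. Schr\"oder, Forum Math. Sigma {\bf 7} (2019) e8.
\item[8)] A. Figalli and A. Guionnet, Acta Math. {\bf 217} (2016) 81.
\item[9)] P. Bourgade and J. Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.
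\item[10)] V. Riabov, Loop equations characterize the Hua--Pickrell, Sine and Airy processes for all $\beta>0$, arXiv:2612.46321.
\item[11)] Y. He, J. Huang and X. Wang, Bulk universality of random regular graphs, arXiv:2610.08127; Guionnet, Huang and Wang, Bulk universality for polynomials of Wigner matrices, arXiv:2612.10014.
\item[12)] T. Lebl\'e and S. Serfaty, Invent. Math. {\bf 210} (2017) 645.
\item[13)] D. Bakry, I. Gentil and M. Ledoux, Analysis and geometry of Markov diffusion operators (Springer, 2014); F. Otto and C. Villani, J. Funct. Anal. {\bf 173} (2000) 361.
\item[14)] G. W. Anderson, A. Guionnet and O. Zeitouni, An introduction to random matrices (Cambridge, 2010), Section 4.4.
\item[15)] T. M. Cover and Z. Zhang, IEEE Trans. Inform. Theory {\bf 40} (1994) 1244.
\item[16)] This bound is due to V. H. Nguyen and to L. Wang. See M. Fradelizi, M. Madiman and L. Wang, Optimal concentration of information content for log-concave densities, in High Dimensional Probability VII (Birkh\"auser, 2016).
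\item[17)] M. Meyer and M. Woodroofe, Ann. Statist. {\bf 28} (2000) 1083.
\item[18)] P. Bourgade, K. Mody and M. Pain, Comm. Math. Phys. {\bf 390} (2022) 1017.
\end{description}

\end{document}
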